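# Tight time bounds for the facility layout problem under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper we determine, under the exponential time hypothesis (ETH), the complexity of the facility layout problem with rectilinear distances. We prove that solving the problem with $N$ departments to optimality requires time $2^{\Omega(N\log N)}$, which matches an upper bound obtained by enumeration. The lower bound holds already for unit squares filling a square facility, with polynomially bounded integer flows, that is, for the quadratic assignment problem on a grid. We also show that the factor $\log N$ in the exponent can be avoided when a tolerance is allowed. If areas and side lengths may fall short by a fraction $\varepsilon$, a layout costing no more than the optimum can be found in time $(\alpha/\varepsilon)^{O(N)}$ times a polynomial. Here $\alpha$ is the largest department area divided by the square of the smallest permitted side. Under ETH, no algorithm for all $\varepsilon$ has a running time of the form $2^{O(N)}(1/\varepsilon)^{o(N)}$ times a polynomial.

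**KEYWORDS** Facility layout; quadratic assignment; mixed-integer nonlinear programming; exponential time hypothesis; approximation scheme

**MATHEMATICS SUBJECT CLASSIFICATIONS** 90B80; 90C11; 90C60

## 1. Introduction

A convex mixed integer nonlinear programming (MINLP) model for the facility layout problem (FLP) was given by Castillo et al. [1]. Westerlund, Eronen and Mäkelä [2] attacked this model with projected cutting planes. They verified optimal solutions of two classical instances with 10 and 12 departments, while the instances with 14 departments remained open. In their comparison heuristics reach good layouts in minutes, verification takes hours, and the effort grows when the tolerance on the areas is tightened. It is natural to ask how much of this is caused by the method and how much by the problem.

When the departments lie in a single row, dynamic programming over subsets solves the problem in $2^N$ steps times a polynomial [3]. In the plane the methods known to us enumerate relative positions, and give bounds of the form $N^{O(N)}$. This is so even when all departments are unit squares. The FLP is then the quadratic assignment problem (QAP) on a grid, whose benchmark instances [4] needed more than thirty years to be solved for $N=30$ [5]. For the grid problem, an approximation ratio $O(\log N)$ is attainable in polynomial time [6].

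The closest earlier result is due to Cygan et al. [7]. They proved that, under ETH, subgraph isomorphism and therefore the general QAP require time $2^{\Omega(N\log N)}$. Their proof builds the distance matrix from the input, whereas the distances of a layout problem are fixed and very special. They are sums of two one-dimensional distances, each of which alone can be optimized by dynamic programming over subsets. Moreover, subgraph isomorphism has a subexponential algorithm in planar graphs [8]. To our knowledge it has been open whether the FLP, or the QAP on a grid, can be solved in time $2^{O(N)}$.

In this paper we prove the following.

- Under ETH the FLP has complexity $2^{\Theta(N\log N)}$, and the lower bound holds for the QAP on a square grid with polynomially bounded flows (Proposition 2.2 and Theorem 5.4).
- With a relative tolerance $\varepsilon$ on the areas and the minimum side lengths, the FLP can be solved in time $(\alpha/\varepsilon)^{O(N)}$ times a polynomial, with $\alpha$ as in the abstract. On the grid a feasible layout within a factor $1+\varepsilon$ of the optimum can be found in time $(1/\varepsilon)^{O(N)}$ times a polynomial (Theorem 4.4).
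- Under ETH the order of this exponent is optimal when $\varepsilon$ is a sufficiently small inverse polynomial in $N$ (Corollary 5.5). Also under ETH, efficiently constructible mixed binary linear models of the grid problem need $\Omega(N\log N)$ binary variables (Corollary 5.6).

Two ideas of the lower bound are taken from [7]: packing logarithmically many variables into one object, and guessing how often each value is used. What is added here is a way to move this information between rows and columns, and to test it, with rectilinear distances only. The algorithm uses a separator of random radius, as in [9,10]. It also rounds positions with a precision proportional to distance, as in well-separated pair decompositions [11].

The problem is defined in the next section. The algorithm is given in Section 3 and analysed in Section 4, and the hard instances are constructed in Section 5.

## 2. The facility layout problem

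Department $i$ is an axis-parallel rectangle $R_i$ with centre $z_i=(x_i,y_i)$, width $w_i$ and height $h_i$. The problem of [1,2] is

$$
\begin{aligned}
\min\quad & \sum_{i<j}c_{ij}\,\|z_i-z_j\|_1\\
\text{subject to}\quad & R_i\subseteq[0,W]\times[0,H],\qquad \operatorname{int}R_i\cap \operatorname{int}R_j=\emptyset\quad(i\ne j),\\
& w_ih_i\ge A_i,\qquad w_i\ge w_{\min},\qquad h_i\ge h_{\min},\\
& w_i\le A_i/h_{\min},\qquad h_i\le A_i/w_{\min}.
\end{aligned}\tag{FLP}
$$

The data are rational, the flows $c_{ij}$ are nonnegative, and $A_i\ge w_{\min}h_{\min}>0$. The encoding length of the input is denoted by $L$, and we put

$$\alpha=\max_iA_i\big/\min\{w_{\min},h_{\min}\}^2 .$$

The instances VC10, BA12 and BA14B of [2] have $\alpha\le10$.

A layout is *$\varepsilon$-feasible* if it satisfies the constraints with the three lower bounds $A_i$, $w_{\min}$, $h_{\min}$ multiplied by $1-\varepsilon$. It is an *$\varepsilon$-feasible minimum* if, in addition, no feasible layout has a smaller cost. The notion is modelled on that of [2], but our tolerance is relative and also applies to the minimum sides.

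In a *grid instance* we have $W=H=n$, $N=n^2$ and $A_i=w_{\min}=h_{\min}=1$. We call the $n^2$ unit squares with integer corners *cells*. The following lemma with $\varepsilon=0$ shows that the feasible layouts of a grid instance are exactly the bijections from departments to cells.

**Lemma 2.1:** *Let $0\le\varepsilon<1/(n+1)$. Suppose that $n^2$ nonoverlapping rectangles in $[0,n]^2$ have all sides in $[1-\varepsilon,1]$. Then they can be assigned bijectively to the cells so that each centre moves by at most $n\varepsilon$ in each coordinate.*

**Proof:** Replace each rectangle by the concentric square of side $a=1-\varepsilon$, and let $\lambda_i$ be the abscissa of its left edge. For $\theta\in(n\varepsilon,a)$, the numbers $\theta+au$ with $u\in\mathbb Z$ that lie in $[0,n]$ are those with $0\le u\le n-1$. For all but finitely many $\theta$, the interval $(\lambda_i,\lambda_i+a)$ contains exactly one of them, say with index $u_i(\theta)$. Define $v_i(\theta')$ in the same way for the second coordinate.

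The squares do not overlap, so $i\mapsto(u_i(\theta),v_i(\theta'))$ is injective and hence a bijection onto $\{0,\dots,n-1\}^2$. Thus $\sum_iu_i(\theta)$ does not depend on $\theta$. Each $u_i$ is nonincreasing, so each is constant. Letting $\theta$ tend to the ends of its interval gives $au_i\le\lambda_i\le au_i+n\varepsilon$. It follows that $|\lambda_i+a/2-(u_i+1/2)|\le n\varepsilon$. The same argument applies to $v_i$. ■

The upper bound for exact solution is a routine consequence of real algebraic geometry.

**Proposition 2.2:** *Whether (FLP) has a feasible layout of cost at most a given rational number can be decided in time $N^{O(N)}L^{O(1)}$.*

**Proof:** Enumerate the $(N!)^2$ pairs of orders of the $x_i$ and of the $y_i$. For each pair the objective is linear, and the question is an existential sentence in $4N$ real variables with $O(N^2)$ polynomials of degree at most two. By Renegar [12], such a sentence with $k$ variables and $s$ polynomials of degree $d$ is decided with $(sd)^{O(k)}L^{O(1)}$ bit operations and $(sd)^{O(k)}$ evaluations of its Boolean formula. ■

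Below, logarithms are to base 2, $\log^+t=\max\{0,\log t\}$, and $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise.

## 3. Solving the problem to a given tolerance

We first treat a discrete problem. Let $K$ and $M$ be positive integers. Each department $i$ in a set $J$ has a list of rectangles with integer sides in $[1,K]$ and with centres in $\{0,\dots,M\}^2$. Each rectangle $R$ on the list has a cost $u_i(R)\ge0$. For $\theta\ge1$ put

$$F_\theta=\sum_{i\in J}u_i(R_i)+\theta\sum_{i<j}c_{ij}\|z_i-z_j\|_1 .$$

Problem (D) is to choose nonoverlapping rectangles $R_i$ from the lists so that $F_1$ is minimal. We fix $\eta\in(0,1/2]$ with $1/\eta$ an integer, and put $\gamma=(1+\eta)/(1-\eta)$.

### 3.1. The projection step

The algorithm splits the departments by a square $B=o+[-\rho,\rho]^2$, where $o\in\{0,\dots,M\}^2$ and $\rho\in\{\frac12,\frac32,\dots,2M-\frac12\}$. For a rectangle $R$ with centre $z$, let $p$ be the projection of $z$ onto $B$, and let

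$$\delta=\big|\,\|z-o\|_\infty-\rho\,\big|\ge\tfrac12,\qquad \ell=\lceil\log^+(\rho/\delta)\rceil,\qquad \tau=\eta\rho2^{-\ell}.$$

We call $\ell$ the *level* of $R$. Let $\hat p$ be a nearest point to $p$ in $o+\tau\mathbb Z^2$, with ties broken by a fixed rule. Then

$$\|p-\hat p\|_1\le\tau\le\eta\delta. \tag{1}$$

The *label* of $R$ consists of its side (*inside* if $z\in B$, *outside* otherwise), its level $\ell$, the point $\hat p$ and, if $\delta\le K$, the rectangle $R$ itself.

A *label vector* assigns to each department the label of some rectangle on its list. With $m=|J|$, it is *admissible* if the levels sum to at most $8m$ and the number of inside labels lies between $m/18$ and $m/2$.

### 3.2. The algorithm

The algorithm proceeds as follows.

- **(Data)** A problem (D) with $m$ departments.
- **(A)** If $m\le18$, solve (D) by enumeration and return.
- **(B)** For every square $B$ and every admissible label vector, do (C)–(E).
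- **(C)** Discard the vector if an inside label and an outside label name overlapping rectangles.
- **(D′)** Restrict each list to the rectangles with the assigned label. For each outside department $j$, add $(1-\eta)^{-1}\|z_j-p_j\|_1\sum_{i\text{ inside}}c_{ij}$ to $u_j$.
- **(E)** Apply the algorithm to the inside departments and to the outside departments separately. If both calls return a solution, record their union.
- **(F)** Return a recorded solution with the least original value of $F_1$. If none was recorded, report infeasibility.

## 4. Properties of the algorithm

We first show that every solution has an admissible label vector for some square.

**Lemma 4.1:** *For any $m>18$ distinct points of $\{0,\dots,M\}^2$ there is a square $B$ that contains between $m/18$ and $m/2$ of them and for which their levels sum to at most $8m$.*

**Proof:** Let $r$ be the least nonnegative integer such that a square $o+[-r,r]^2$ with integer centre contains at least $m/18$ of the points. Then $1\le r\le M$, and we may take $o\in\{0,\dots,M\}^2$. Choose $\rho$ uniformly from the $r$ values $r+\frac12,\dots,2r-\frac12$.

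The square $B$ contains at least $m/18$ of the points. Its integer points are covered by nine squares of radius $r-1$ with integer centres, so it contains fewer than $m/2$ of them.

For a fixed point, $\delta$ is a positive half-integer and takes each value for at most two choices of $\rho$. Hence the mean of $\log^+(\rho/\delta)$ is at most

$$\frac2r\sum_{t=1}^r\log\frac{2r}{t-1/2}\le\frac2r\sum_{t=1}^r\log\frac{4r}{t}\le4+2\log e<7 .$$

The mean level is therefore below 8, and some $\rho$ has the required property. ■

Next we show that the labels carry enough information to separate the two sides.

**Lemma 4.2:** *The algorithm returns only feasible solutions of (D). If (D) is feasible, it returns a solution whose value of $F_1$ is at most the minimum of $F_\gamma$ over all feasible solutions.*

**Proof:** We use induction on $m$, the case $m\le18$ being clear. Fix a square and a label vector. Consider rectangles $R_i$ and $R_j$ with their assigned labels, $i$ inside and $j$ outside. We have

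$$\|z_i-z_j\|_\infty\ge\delta_i+\delta_j. \tag{2}$$

If $\delta_i>K$ or $\delta_j>K$, the rectangles cannot overlap. Otherwise both are named in their labels and are checked in step (C). Thus all recorded solutions are feasible.

Let $d_{ij}=\|z_i-z_j\|_1$. The projection onto $B$ acts on each coordinate separately and $p_i=z_i$, so $d_{ij}=\|p_i-p_j\|_1+\|z_j-p_j\|_1$. By (1) and (2), replacing $p_i,p_j$ by $\hat p_i,\hat p_j$ changes this expression by at most $\eta d_{ij}$. Consequently

$$d_{ij}\le\frac{\|\hat p_i-\hat p_j\|_1+\|z_j-p_j\|_1}{1-\eta}\le\gamma d_{ij}. \tag{3}$$

Let $\kappa$ be the sum of $(1-\eta)^{-1}c_{ij}\|\hat p_i-\hat p_j\|_1$ over inside $i$ and outside $j$. It depends only on the label vector. By (3) and step (D′), every choice of rectangles with the assigned labels satisfies

$$F_1\le F_1^{\rm in}+F_1^{\rm out}+\kappa,\qquad F_\gamma^{\rm in}+F_\gamma^{\rm out}+\kappa\le F_\gamma, \tag{4}$$

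where the superscripts refer to the two subproblems.

Now take a feasible solution minimizing $F_\gamma$. Its centres are distinct, so by Lemma 4.1 its label vector is admissible for some $B$. This vector passes step (C), and both subproblems are feasible. Apply the first inequality of (4) to the recorded union, then the induction hypothesis, and then the second inequality of (4) to the minimizer. This gives the claim. ■

It remains to count the label vectors.

**Lemma 4.3:** *If $|J|=N$ and $M\le NK$, the running time is $(K/\eta)^{O(N)}$ times a polynomial in the input length.*

**Proof:** At level $\ell$ each coordinate of $\hat p$ has at most $2^{\ell+2}/\eta$ possible values. If $\delta\le K$, then $\|z-\hat p\|_\infty\le2K$. In this case $\hat p$ leaves at most $(4K+1)^2K^2$ possible rectangles. So there are at most $4^\ell\cdot1000K^4/\eta^2$ labels of level $\ell$.

There are $\binom{9m}{m}$ vectors of levels with sum at most $8m$. Hence each square has at most

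$$\binom{9m}{m}4^{8m}\big(1000K^4/\eta^2\big)^m=(K/\eta)^{O(m)}$$

admissible label vectors, and they can be listed within a bound of the same form.

There are $M^{O(1)}$ squares, and each subproblem has at most $17m/18$ departments. The subproblem sizes along a branch of the recursion thus sum to at most $18N$, and the depth is $O(\log 2N)$. The total number of operations is $(K/\eta)^{O(N)}M^{O(\log2N)}=(K/\eta)^{O(N)}$. All numbers have polynomial length. ■

Finally, we return to the continuous problem.

**Theorem 4.4:** *Let $0<\varepsilon\le1/2$.*

*(a) In time $(\alpha/\varepsilon)^{O(N)}L^{O(1)}$ one can find an $\varepsilon$-feasible minimum of (FLP) or correctly report that (FLP) is infeasible.*

*(b) For a grid instance one can find, in time $(1/\varepsilon)^{O(N)}L^{O(1)}$, a feasible layout of cost at most $1+\varepsilon$ times the optimum.*

**Proof:** Take $\eta=1/\lceil12/\varepsilon\rceil$. For (b), translate the cells so that their centres are integer points, put all cells on every list, and let $u_i=0$ and $K=1$. Since $\gamma\le1+\varepsilon$, Lemmas 4.2 and 4.3 give the result.

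For (a), scale so that $\min\{w_{\min},h_{\min}\}=1$. All feasible side lengths then lie in $[1,\alpha]$. Let the list of department $i$ consist of the rectangles that

- have corners in $\eta\mathbb Z^2$ and lie in both the facility and $[0,N\alpha]^2$;
- obey the upper bounds of (FLP);
- have width at least $(1-2\eta)w_{\min}$, height at least $(1-2\eta)h_{\min}$ and area at least $(1-2\eta)^2A_i$.

Let $u_i=0$. After multiplication by $2/\eta$ this is a problem (D) with $K=\lceil2\alpha/\eta\rceil$ and $M=NK$.

Suppose that (FLP) is feasible, with optimal value $V$. Closing an empty vertical or horizontal strip increases no distance. Hence some optimal layout lies in $[0,N\alpha]^2$. Round each of its rectangles inwards to $\eta\mathbb Z^2$. Every side decreases by less than $2\eta$, so the rounded rectangles are on the lists. Every centre moves by at most $\eta/2$ in each coordinate. Since the original distances are at least 1, the cost becomes at most $(1+2\eta)V$. By Lemma 4.2 the algorithm returns a layout of cost at most $\gamma(1+2\eta)V$. In particular, a report of infeasibility is correct.

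Whenever a layout is returned, shrink it towards the origin by the factor $1/(\gamma(1+2\eta))\ge1-4\eta$. Its sides are then at least $1-6\eta$ times the required minima, and its areas are at least $(1-12\eta)A_i$. It is therefore $\varepsilon$-feasible. If (FLP) is feasible, its cost is at most $V$. The time bound follows from Lemma 4.3. ■

## 5. Hard examples

In this section we construct grid instances that encode formulas with $\Theta(N\log N)$ variables. ETH asserts that 3-SAT cannot be decided in time subexponential in the number of variables. By the sparsification lemma [13] and the replacement of each variable by a cycle of equivalent copies [14], it implies the following statement.

> There is $\beta_0>0$ such that no deterministic algorithm decides, in time $O(2^{\beta_0\nu})$, the satisfiability of formulas with at most $\nu$ variables and at most $\nu$ clauses, where each clause has at most three literals and each variable occurs at most three times.

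### 5.1. A small illustrative example

Write $d(\cdot,\cdot)$ for the rectilinear distance between the centres of two departments. Suppose that the unit square $D^+$ lies directly above $D$, and $E^+$ directly above $E$. Let $\Delta\in\mathbb Z$ be the difference between the ordinates of $D$ and $E$. Then

$$d(D,E^+)+d(D^+,E)-d(D,E)-d(D^+,E^+)=|\Delta-1|+|\Delta+1|-2|\Delta|=2[\Delta=0]. \tag{5}$$

The horizontal distances cancel. Four flows therefore test whether two objects are in the same row, however far apart they are. Horizontal neighbours test columns in the same way. Negative flows are harmless in a grid instance, since adding a constant to all flows adds the same amount to the cost of every layout.

We next express satisfiability by such tests.

### 5.2. From a formula to rows and columns

Fix a formula as above. For an integer $q\ge2^{14}$ put $k=q^2$ and $b=\lfloor(\log q)/14\rfloor$, and take the least such $q$ with $k^2b\ge\nu$. Then $k^2\log k=\Theta(\nu)$.

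A *site* is a pair $(r,s)\in\{0,\dots,2k-1\}^2$, with row $r$ and column $s$. It is a *link site* if $r,s<k$, a *variable site* if $r<k\le s$, a *clause site* if $s<k\le r$, and *idle* otherwise.

Distribute the variables among the variable sites, at most $b$ to each. The variables of one row then have at most $3kb$ occurrences in total.

Next give each clause, in turn, a column $s<k$. An occurrence in this clause of a variable from row $r$ is stored at the link site $(r,s)$. A column is forbidden if it already has $4kb$ clauses, or if one of the link sites to be used already stores at least $12b$ occurrences. The first condition forbids fewer than $k/4$ columns. The second forbids at most $k/4$ columns for each of the at most three variables. Hence a column is always available.

In the end each link site stores at most $12b+2\le14b$ occurrences. Distribute the clauses of each column among its $k$ clause sites, at most $4b$ to each.

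Each site $a$ now involves a set $V_a$ of at most $14b$ variables: its own variables, those of its occurrences, or those of its clauses. For an idle site $V_a=\emptyset$. Let $S_a$ be the set of truth assignments of $V_a$, restricted for a clause site to those satisfying its clauses. If some $S_a$ is empty, the formula is unsatisfiable and we stop. Otherwise $1\le|S_a|\le q$, and we fix a surjection $\varphi_a:\{1,\dots,q\}\to S_a$.

A *valuation* gives each site $a$ a value $v_a\in\{1,\dots,q\}$. It is *consistent* if $\varphi_a(v_a)$ and $\varphi_{a'}(v_{a'})$ agree on $V_a\cap V_{a'}$ whenever $a$ is a link site and $a'$ is a variable site in its row or a clause site in its column.

**Lemma 5.1:** *The formula is satisfiable if and only if it has a consistent valuation.*

**Proof:** The restrictions of a satisfying assignment give a consistent valuation. Conversely, read a truth assignment from the variable sites of a consistent valuation. The link site of an occurrence lies in the row of its variable and in the column of its clause. Thus the clause site gives that variable the same truth value, and every clause is satisfied. ■

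### 5.3. From values to movable items

A layout can only permute a fixed collection of objects. We therefore let many sites share a stock of values. Two sites belong to the same *pool* if they are of the same kind, have the same sum $r+s$, and in addition have

- the same $\lfloor r/q\rfloor$, if they are link sites;
- the same $r \bmod q$, if they are variable sites;
- the same $s \bmod q$, if they are clause sites.

A pool has at most one site in each row and in each column. The rows of a link pool differ by less than $q$, and so do its columns. The rows of a variable pool, and the columns of a clause pool, are congruent modulo $q$. Consequently,

$$\begin{gathered}\text{a link pool has at most one row in common with a variable pool,}\\ \text{and at most one column in common with a clause pool.}\end{gathered} \tag{6}$$

A *stock* specifies, for every pool $P$, a multiset of $|P|$ values from $\{1,\dots,q\}$. There are at most $2kq$ pools of each of the four kinds. So the number of stocks is at most

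$$\prod_P\binom{|P|+q-1}{q-1}\le2^{4k^2+8kq^2}=2^{12k^2}. \tag{7}$$

Fix a stock. Its elements form $4k^2$ *items*. Item $i$ has a pool $P_i$ and a value $v_i$, and we write $t_i$ for the common sum $r+s$ of the sites of $P_i$. A *placement* is a bijection $i\mapsto(r_i,s_i)$ from the items to the sites.

Items $i,j$ are in *row conflict* if $P_i$ is a link pool, $P_j$ is a variable pool, and there are sites $a\in P_i$ and $a'\in P_j$ in a common row for which $\varphi_a(v_i)$ and $\varphi_{a'}(v_j)$ disagree. *Column conflicts* are defined in the same way, with clause pools and columns. For a placement let

$$\Psi=\sum_i(r_i+s_i-t_i)^2+\sum_i[r_i\text{ is not a row of }P_i]+\sum_{\text{row conflicts}}[r_i=r_j]+\sum_{\text{column conflicts}}[s_i=s_j]. \tag{8}$$

**Lemma 5.2:** *The formula is satisfiable if and only if some stock has a placement with $\Psi=0$.*

**Proof:** The first two sums vanish exactly when every item is placed in its own pool. Such a placement defines a valuation, and every valuation arises in this way from some stock.

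By (6), two items in row conflict that are placed in their own pools share a row only if they occupy the sites $a,a'$ in the definition of the conflict. Thus the third sum vanishes exactly when all agreement conditions within rows hold. The fourth sum does the same for columns. The claim follows from Lemma 5.1. ■

### 5.4. From items to flows

The first sum in (8) couples rows and columns, which a rectilinear distance cannot do directly. However, a placement is a bijection, so $\sum_i(r_i+s_i)^2$ is the same for all placements. Hence

$$\sum_i(r_i+s_i-t_i)^2=\text{constant}-2\sum_it_ir_i-2\sum_it_is_i, \tag{9}$$

and each remaining term depends on a single coordinate.

**Lemma 5.3:** *Given a stock, one can construct in polynomial time a grid instance and an integer $V$ such that some layout has cost at most $V$ if and only if some placement has $\Psi=0$. The instance has $N=(4k+2)^2$ departments and integer flows in $[0,N^C]$, where $C$ is an absolute constant.*

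**Proof:** Let $n=4k+2$ and index the cells by $\{0,\dots,n-1\}^2$. We use $4n-4$ *frame* departments $f_j$, with indices modulo $4n-4$. For each item $i$ we use four departments $i^{00},i^{10},i^{01},i^{11}$. This gives $4n-4+(n-2)^2=n^2$ departments.

A *flow function* is an integer constant plus a linear combination of the distances $d(D,E)$, with integer coefficients of either sign. Flow functions are invariant under the symmetries of the square. We construct three of them.

*The frame.* Let

$$\Phi_0=\sum_j\big(d(f_j,f_{j+1})-1\big)+\big(2n-2-d(f_0,f_{2n-2})\big)+\big(2n-2-d(f_{n-1},f_{3n-3})\big).$$

Every term is nonnegative. If $\Phi_0=0$, the departments $f_0,f_{n-1},f_{2n-2},f_{3n-3}$ occupy the four corners in cyclic order. Consecutive corners are joined by $n-1$ unit steps, which must run along a side. Thus the frame fills the boundary. After a symmetry of the square, $f_j$ is at $(j,0)$ and $f_{-j}$ is at $(0,j)$ for $0\le j\le n-1$. We call such a layout *framed*. Every framed layout has $\Phi_0=0$.

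In a framed layout, a department $D$ at $(x,y)$ satisfies, for $1\le j\le n-1$,

$$2[x\ge j]=1+d(D,f_{j-1})-d(D,f_j),\qquad 2[y\ge j]=1+d(D,f_{1-j})-d(D,f_{-j}). \tag{10}$$

Every function $g:\{0,\dots,n-1\}\to\mathbb Z$ is an integer combination of a constant and these steps. Therefore $2g(x)$ and $2g(y)$ agree with flow functions on framed layouts.

*The blocks.* For every item $i$ consider the pairs $(D,E)=(i^{00},i^{10})$ and $(i^{01},i^{11})$ with $\Delta=x_E-x_D$, and the pair $(i^{00},i^{01})$ with $\Delta=y_E-y_D$. The number

$$(d(D,E)-1)+(d(D,E)-\Delta)$$

is nonnegative. It vanishes exactly when $E$ is the right neighbour of $D$ in the first two cases, and the upper neighbour in the third. By (10) there is a flow function $\Phi_1$ that equals twice the sum of these numbers on framed layouts.

If a framed layout has $\Phi_1=0$, the four departments of each item form a $2\times2$ block with $i^{00}$ at the lower left. These blocks fill the interior of the frame. By Lemma 2.1, applied with $\varepsilon=0$ after scaling by $1/2$, the department $i^{00}$ is at $(2s_i+1,2r_i+1)$ for some placement. Conversely, every placement gives a framed layout with $\Phi_1=0$.

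*The constraints.* On these layouts $2\Psi$ agrees with a flow function $\Phi_2$. Indeed, the first two sums of (8) are handled by (9) and (10). A row conflict is handled by (5), applied to $i^{00},i^{01},j^{00},j^{01}$. A column conflict is handled by the horizontal form of (5), applied to $i^{00},i^{10},j^{00},j^{10}$.

*The objective.* All coefficients introduced so far are polynomially bounded in $N$. From them we compute an integer $\Lambda=N^{O(1)}$ with $|\Phi_1|,|\Phi_2|\le\Lambda$ on all layouts. Put

$$\Phi=(\Lambda+1)^2\Phi_0+(\Lambda+1)\Phi_1+\Phi_2 .$$

If $\Phi_0\ge1$, then $\Phi\ge(\Lambda+1)^2-(\Lambda+1)\Lambda-\Lambda=1$. If $\Phi_0=0$, we may assume that the layout is framed, so $\Phi_1\ge0$. Then $\Phi_1\ge1$ gives $\Phi\ge1$, and $\Phi_1=0$ gives $\Phi=2\Psi\ge0$. Thus $\Phi\le0$ is attainable exactly when $\Psi=0$ is attainable.

Finally, add one polynomially bounded integer to the coefficients of all pairs of departments so that they become nonnegative, and use them as flows. Every cell is occupied, so the cost of a layout differs from $\Phi$ by a known constant. We take this constant as $V$. ■

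We can now prove the main result.

**Theorem 5.4:** *Assume ETH. There are constants $\beta>0$ and $C$ such that no deterministic algorithm decides in time $O(2^{\beta N\log N})$ whether a grid instance with integer flows in $[0,N^C]$ has a layout of cost at most a given integer. The same lower bound therefore holds for (FLP).*

**Proof:** Suppose that such an algorithm exists for a given $\beta$. For a formula of size $\nu$, enumerate all stocks and apply the algorithm to the instances of Lemma 5.3. By Lemma 5.2 this decides satisfiability.

By (7) there are at most $2^N$ stocks. Also $N\log N\le C_1\nu$ for an absolute constant $C_1$ and all large $\nu$, and so $N=o(\nu)$. The total time is $2^{C_1\beta\nu+o(\nu)}$. This contradicts ETH if $\beta<\beta_0/C_1$. ■

### 5.5. Consequences for tolerances and formulations

The dependence on $\varepsilon$ in Theorem 4.4 cannot be improved uniformly in $\varepsilon$.

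**Corollary 5.5:** *Assume ETH. There are constants $\beta',C'>0$ such that, for grid instances and $\varepsilon=N^{-C'}$, no deterministic algorithm finds an $\varepsilon$-feasible minimum in time $2^{O(N)}(1/\varepsilon)^{\beta'N}L^{O(1)}$. The same holds for finding a feasible layout within a factor $1+\varepsilon$ of the optimum.*

**Proof:** Consider the instances of Theorem 5.4 and let $C'=C+4$. All feasible costs are integers smaller than $1/\varepsilon$, so a feasible layout within a factor $1+\varepsilon$ is optimal.

By Lemma 2.1, an $\varepsilon$-feasible minimum can be moved to the cells at an additional cost of at most $4n\varepsilon\sum_{i<j} c_{ij}<1$. The resulting layout is therefore optimal as well. The cells are found by rounding the centres, since $n\varepsilon<1/2$. In both cases a constant $\beta'<\beta/C'$ contradicts Theorem 5.4. ■

The next consequence covers models that depend on the flows and that need not represent every layout.

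**Corollary 5.6:** *Assume ETH. No algorithm running in time $2^{o(N\log N)}$ converts every instance of Theorem 5.4 into a rational linear program that has the same optimal value and whose variables are continuous except for $o(N\log N)$ binary ones.*

**Proof:** Enumerating the binary variables and solving the remaining linear programs would contradict Theorem 5.4. ■

The order $N\log N$ is attainable. The model of [1,2] has $N(N-1)$ binary variables that specify relative positions. By the sequence pair representation [15], it suffices to use relative positions determined by two permutations. These can be computed from $2N\lceil\log N\rceil$ bits by a Boolean circuit of polynomial size. A circuit with binary inputs can be modelled by linear constraints in continuous variables.

Observe also that in a grid instance the area constraints follow from the variable bounds. In the smooth formulation of [2], the first mixed integer linear subproblem is then already the whole problem. No choice of standard, projected or supporting cuts for the area constraints affects this part of the difficulty.

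## 6. Conclusions

In this paper it was proved that, under ETH, the facility layout problem with rectilinear distances has complexity $2^{\Theta(N\log N)}$, and that the lower bound holds for the quadratic assignment problem on a square grid. For bounded $\alpha$ and a fixed tolerance the problem was shown to be solvable in single-exponential time. For bounded $\alpha$, the gap between a good layout and a verified optimum is thus a property of the problem itself, provided ETH holds.

The results are asymptotic, and the constants in the algorithm are too large for practical use. The matching lower bound in $\varepsilon$ is proved only for polynomially small tolerances. We do not know whether the dependence on $\alpha$ can be removed. We also do not know whether Theorem 5.4 holds with flows in $\{0,1\}$, or for the feasibility problem with unequal areas and no flows.
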